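# Generalization Performance of Radial Basis Function Networks: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the oracle inequality of Lei, Ding and Zhang for *Radial Basis Function* (RBF) networks selected by structural risk minimization under the $\ell_p$ loss. We generate the sample by picking one entry from each row of an $n\times n$ array, after which the inequality $1-t\le e^{-t}$ replaces symmetrization, localization and concentration. The networks are handled by counting the cells of a hyperplane arrangement, and the loss by computing one second derivative. No result from empirical process theory is used, and all $p>1$ are treated together. The argument also yields more than the original statement: the leading constant can be any number above one, and a smaller penalty with a faster rate is admissible when $p>2$.**

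***Index Terms*—Structural risk minimization, Learning theory, Ghost sample, Radial basis function networks**

## I. INTRODUCTION

RADIAL basis function networks model a nonlinear relationship by a weighted sum of kernel nodes. Adding nodes lowers the approximation error and raises the estimation error, so their number has to be inferred from the data. *Structural Risk Minimization* (SRM) does this by penalizing the empirical error. It is justified by an oracle inequality, which compares the selected network with the best network of every size.

Early bounds combining the two errors are due to Barron [2] and to Niyogi and Girosi [3]. Krzyżak and Linder [4] allowed any kernel of bounded variation. For $k$ nodes and $n$ examples, their estimation term has order $\sqrt{kn^{-1}\log n}$ for general losses and $kn^{-1}\log n$ for the squared loss. Lei, Ding and Zhang [1, Theorem 2] improved on the square root for every $\ell_p$ loss with $p>1$. Their proof combines the covering bound of [4], local Rademacher complexities [5], a Talagrand-type inequality, a Bernstein condition derived from uniform convexity, and a model selection theorem.

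Lighter routes to fast rates are known. For the squared loss there are ratio-type inequalities [6], offset Rademacher complexities [7] and covers built on a ghost sample [8]. Vijaykumar [9] extended the offset method to exp-concave losses, for convex classes and for the star estimator. He pointed out that this gives $1/n$-type rates for the $\ell_p$ loss even when $p>2$; see also Audibert [10]. Grünwald et al. [11] obtained fast rates from a ghost sample under a Bernstein condition. Recently, Portier [12] gave an elementary relative deviation inequality for non-negative functions, although the shift needed to apply it to excess losses forfeits the fast rate. The shortest proof of the theorem of [1] that we know how to assemble from these works is an offset argument, and it still carries three burdens:

(1) Symmetrization treats the sample and its ghost copy alike. A quadratic term must therefore be tracked on both, and its empirical and expected values must be reconciled.

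(2) The curvature of the loss must first be converted into a bound on that quadratic term.

(3) Since the kernel may be discontinuous and the parameters unbounded, the covering numbers are imported from [4], where they rest on a packing theorem for Vapnik–Chervonenkis (VC) classes.

In this paper we remove all three. We embed the sample in an array of $n^2$ examples, of which it forms only a fraction $1/n$. Given the array, the problem is finite and the relevant exponential moment is an explicit product. The resulting bound concerns $1-e^{-\lambda f}$, where $f$ is the excess loss, and convexity compares its mean directly with the excess risk. A ghost sample of size $n^2-n$ goes back to Devroye [13]. Catoni [14, Ch. 3] used large ghost samples in place of symmetrization in classification, and Alquier [15] carried Catoni's approach over to general losses. Our contribution is to combine this device with two short deterministic arguments into a complete proof. References serve for credit and comparison only, and no proof below depends on them.

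Section II fixes the setting and Section III states the results. Section IV gives the covering bound. Section V treats the estimation error and, for the sake of explicit rates, the approximation error. Section VI concludes, and the appendix contains the remaining proofs.

## II. PROBLEM FORMULATION

We write $\mu g=\int g\,\mathrm d\mu$ and $a_1\wedge a_2=\min(a_1,a_2)$. The cardinality of a set $\mathcal G$ is $|\mathcal G|$, and $\mathrm{sgn}$ takes the three values $-1,0,1$. The letter $c$ denotes positive constants that may differ at each occurrence. They depend only on the parameters $p,b,V,\beta$ introduced below, and never on $n,k,d$ or the distribution.

### A. Learning and structural risk minimization

Let $P$ be a probability measure on $\mathcal X\times[-b,b]$ with $\mathcal X\subset\mathbb R^d$. Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent examples from $P$, where $n\ge2$, and let $P_n$ be their empirical measure. For $p>1$, the risk and the empirical risk are
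$$\mathcal E(h)=\int|h(x)-y|^p\,\mathrm dP,\qquad \mathcal E_{\boldsymbol z}(h)=\frac1n\sum_{i=1}^n|h(X_i)-Y_i|^p.$$
The target function $h^*$ minimizes $\mathcal E$ over all measurable functions. Clipping to $[-b,b]$ cannot increase the loss, so we take $|h^*|\le b$. The excess loss
$$f_h(x,y):=|h(x)-y|^p-|h^*(x)-y|^p$$
satisfies $Pf_h=\mathcal E(h)-\mathcal E(h^*)\ge0$. For $|h|,|g|\le b$ we also have
$$|f_h|\le M:=(2b)^p,\qquad |f_h(x,y)-f_g(x,y)|\le p(2b)^{p-1}|h(x)-g(x)|.\tag{1}$$

Given classes $\mathcal H_k$ and deterministic penalties $\mathrm{pen}(k)$, $k\in\mathbb N^+$, let $h_k^*$ and $\hat h_k$ minimize $\mathcal E$ and $\mathcal E_{\boldsymbol z}$ over $\mathcal H_k$. The SRM model is
$$h_n:=\hat h_{\hat k},\qquad \hat k\in\operatorname*{argmin}_{k\in\mathbb N^+}\big[\mathcal E_{\boldsymbol z}(\hat h_k)+\mathrm{pen}(k)\big].\tag{2}$$
As in [1], these minimizers are understood to exist and to be measurable.

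### B. Radial basis function networks

Throughout, $K:[0,\infty)\to[-1,1]$ is a kernel with finite total variation $V$. The class $\mathcal H_k$ consists of the functions
$$h(x)=w_0+\sum_{i=1}^kw_iK(q_i(x)),\qquad q_i(x)=(x-\mu_i)^TA_i(x-\mu_i),\qquad\sum_{i=0}^k|w_i|\le b,\tag{3}$$
with arbitrary centers $\mu_i\in\mathbb R^d$ and non-negative definite matrices $A_i$. All of them satisfy $|h|\le b$. We put
$$r_k:=\frac{kd^2\log n}{n},\qquad\rho_k:=1\wedge r_k.$$
Since $\log2>2/3$ and $\log 3>1$,
$$1/n\le2\rho_k\ \text{ for all }k,\qquad\rho_k=1\ \text{ for }k>n.\tag{4}$$

## III. MAIN RESULTS

The following oracle inequality holds for every sufficiently large penalty. It is proved, together with its corollaries, in part D of the appendix.

**Theorem 1** (Main result)**.** *In the setting of Section II, let $\beta>1$. There is a constant $c_0=c_0(p,b,V,\beta)$ such that, if $\mathrm{pen}(k)\ge c_0\rho_k$ for all $k$, then*
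$$\mathbb E\mathcal E(h_n)-\mathcal E(h^*)\le\beta\inf_{k\in\mathbb N^+}\big[\mathcal E(h_k^*)-\mathcal E(h^*)+\mathrm{pen}(k)\big].$$

To state the theorem of Lei, Ding and Zhang, let $\alpha_p=(2/p)\wedge1$ and $\gamma=1/(2-\alpha_p)$. Let $\beta_p=2$ for $p\le2$ and $\beta_p=p/(p-2)$ for $p>2$. Their structural risk [1, Eqs. (10), (11)] corresponds to
$$\mathrm{pen}(k)=\frac{\kappa}{\beta_p}\Big((kd^2\log n)^\gamma+2\log k\Big)n^{-\gamma},\tag{5}$$
where $\kappa$ is a sufficiently large constant independent of $n,k,d$.

**Corollary 2** ([1, Theorem 2])**.** *For every $\kappa\ge\beta_p\,c_0(p,b,V,\beta_p)$, the SRM model with penalty* (5) *satisfies*
$$\mathbb E\mathcal E(h_n)-\mathcal E(h^*)\le\min_{k\in\mathbb N^+}\Big[\beta_p\big(\mathcal E(h_k^*)-\mathcal E(h^*)\big)+4\kappa\,(kd^2n^{-1}\log n)^{\frac1{2-\alpha_p}}\Big].$$

**Remark 1.** Corollary 2 has the hypotheses, estimator, leading constant and dependence on $n,k,d$ of the original theorem. The condition $n\ge2$ is implicit there. For $n=1$ the last term vanishes, and the inequality fails when $X$ is constant and $Y=\pm b$ with equal probabilities.

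**Remark 2.** The whole proof consists of Theorems 4, 5 and 6 and the definition (2). Table I compares its tools with those of the original proof and of an offset argument.

TABLE I. TOOLS REQUIRED BY THE THREE ARGUMENTS

| Step | Proof in [1] | Offset argument after [7], [9] | This paper |
|---|---|---|---|
| Size of $\mathcal H_k$ | VC dimension and packing, via [4] | VC dimension and packing, via [4] | Counting cells |
| Deviation | Symmetrization, local Rademacher bound, Talagrand-type inequality, fixed point | Symmetrization with a quadratic offset, contraction, Hoeffding's lemma | An array and $1-t\le e^{-t}$ |
| Loss | Bernstein condition, with two cases for $p$ | Exp-concavity, converted into a quadratic bound | One convex function |

Explicit rates follow when $h^*$ is regular. As in [1], let $\overline{\mathcal H}_b$ be the closure in $L_{2\wedge p}(P_X)$ of the convex hull of the nodes $wK(q(\cdot))$, with $|w|\le b$ and $q$ as in Eq. (3).

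**Corollary 3.** *If $h^*\in\overline{\mathcal H}_b$ and $\mathrm{pen}(k)=c_0r_k$, then*
$$\mathbb E\mathcal E(h_n)-\mathcal E(h^*)\le c\left(\frac{d^2\log n}{n}\right)^{\frac p{p+2}\wedge\frac12}.$$

**Remark 3.** For $p\le2$ this is the rate of [1, Corollary 3]. For $p>2$ the linear penalty raises the exponent from $p/(3p-2)$ to $1/2$. The gain comes from the exp-concavity of the loss, as it does in [9].

## IV. COVERING NUMBER BOUNDS

We need to approximate the networks only at $n^2$ points, and only to an accuracy of order $1/n$.

**Definition 1** (Cover on a finite set)**.** Let $S\subset\mathbb R^d$ be finite. A subset $\mathcal G\subset\mathcal H_k$ is an $\epsilon$-cover of $\mathcal H_k$ on $S$ if for each $h\in\mathcal H_k$ some $g\in\mathcal G$ satisfies $\max_{x\in S}|h(x)-g(x)|\le\epsilon$.

**Theorem 4.** *If $|S|\le n^2$ and $k\le n$, then $\mathcal H_k$ has a $\frac{b+2}{n}$-cover $\mathcal G_k$ on $S$ with $\log|\mathcal G_k|\le ckd^2\log n$.*

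The proof, in part A of the appendix, cuts $[0,\infty)$ into intervals on which $K$ is almost constant. It then counts the ways in which a quadratic polynomial can distribute $S$ among them.

**Remark 4.** Quantizing before counting is a standard technique [16, Ch. 12], and so is treating quadrics as hyperplanes in order to count cells [17]. The bound of [4] does not depend on the number of points, which is why it needs a packing theorem. That feature is unnecessary here, because the desired inequality already contains $\log n$.

## V. GENERALIZATION PERFORMANCE OF RADIAL BASIS FUNCTION NETWORKS

### A. Controlling the estimation error

The inequality $1-e^{-\lambda f_h}\le\lambda f_h$ always holds. The optimality of $h^*$ reverses it in the mean, up to the factor $\beta$. Fix $\lambda>0$ with
$$\frac{e^{\lambda M}}{\beta}+\frac{\lambda pM}{p-1}\le1,\tag{6}$$
which is possible because the left side tends to $1/\beta<1$ as $\lambda\to0$.

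**Theorem 5.** *Every measurable $h$ with $|h|\le b$ satisfies $\lambda Pf_h\le\beta P(1-e^{-\lambda f_h})$.*

Comparisons of this kind are known. They are usually obtained in two stages, from exp-concavity to the central condition [18] and from there to the excess risk [19]. Part B of the appendix gives a direct proof. We can now bound the estimation error for all $k$ at once.

**Theorem 6.** *There is a constant $c_0=c_0(p,b,V,\beta)$ such that any index $\hat k$ and network $\hat h\in\mathcal H_{\hat k}$, chosen measurably from the sample, satisfy*
$$\mathbb EPf_{\hat h}\le\beta\,\mathbb E\big[P_nf_{\hat h}+c_0\rho_{\hat k}\big].$$

*Proof.* Put $u_h:=1-e^{-\lambda f_h}$. By Eq. (1), both $f_h$ and $u_h$ are bounded by $c$ in absolute value. At $(x,y)$, both change by at most $c|h(x)-g(x)|$ when $h$ is replaced by $g$.

Let $(Z_{ij})_{i,j\le n}$ be an array of independent examples from $P$, and let $Q$ be the empirical measure of its $n^2$ entries. Independently of the array, draw $J=(J_1,\dots,J_n)$ uniformly from $\{1,\dots,n\}^n$, and realize the sample as $Z_i:=Z_{iJ_i}$. We condition first on $J$ and then on the array.

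*Given $J$*, the sample has law $P^n$, and the other $n^2-n$ entries have law $P$ and are independent of it. Hence
$$\mathbb EQu_{\hat h}=\Big(1-\frac1n\Big)\mathbb EPu_{\hat h}+\frac1n\mathbb EP_nu_{\hat h}\ge\mathbb EPu_{\hat h}-\frac cn.\tag{7}$$

*Given the array*, write $\mathbb E_J$ for the average over $J$. For any network $g$ that does not depend on $J$, the independence of the $J_i$ and $1-t\le e^{-t}$ give
$$\mathbb E_Je^{-n\lambda P_nf_g}=\prod_{i=1}^n\Big(1-\frac1n\sum_{j=1}^nu_g(Z_{ij})\Big)\le e^{-nQu_g}.$$
With $\Delta(g):=Qu_g-\lambda P_nf_g$, this reads $\mathbb E_Je^{n\Delta(g)}\le1$. Let $\mathcal G_1,\dots,\mathcal G_n$ be the covers from Theorem 4 on the inputs of the whole array. They do not depend on $J$, so
$$W:=\sum_{k=1}^n\sum_{g\in\mathcal G_k}\frac{e^{n\Delta(g)}}{n|\mathcal G_k|}\qquad\text{satisfies}\qquad\mathbb E_JW\le1.$$
We claim that, for every $J$,
$$\Delta(h)\le c\rho_k+W/n\qquad\text{for all }k\in\mathbb N^+,\ h\in\mathcal H_k.\tag{8}$$
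If $\rho_k=1$, this holds because $\Delta$ is bounded. Otherwise $\rho_k=r_k$, and $k\le n$ by Eq. (4). Take $g\in\mathcal G_k$ within $(b+2)/n$ of $h$ on the array, which supports both $Q$ and $P_n$. Since each term of $W$ is at most $W$,
$$n\Delta(h)\le c+n\Delta(g)\le c+\log(n|\mathcal G_k|)+\log W\le ckd^2\log n+W.$$
This proves Eq. (8), and therefore $\mathbb E_J\Delta(\hat h)\le c\,\mathbb E_J\rho_{\hat k}+1/n$.

The covers do not appear in the last inequality, so we may integrate it over the array without choosing them measurably. Together with Theorem 5 and Eq. (7), it yields
$$\frac\lambda\beta\,\mathbb EPf_{\hat h}\le\mathbb EPu_{\hat h}\le\mathbb EQu_{\hat h}+\frac cn\le\lambda\,\mathbb EP_nf_{\hat h}+c\,\mathbb E\rho_{\hat k}+\frac cn.$$
Absorb $c/n$ by Eq. (4) and multiply by $\beta/\lambda$. □

**Remark 5.** With the usual two columns, half of $Q$ would be the training sample, and its contribution to Eq. (7) could not be discarded. With $n$ columns it costs only $c/n$. In exchange we cover $n^2$ points instead of $2n$, which changes the bound on $\log|\mathcal G_k|$ by a constant factor. The weighted sum $W$ is the familiar device of complexity regularization [2], [8], [20], and letting its terms depend on the array follows [14].

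### B. Controlling the approximation error

The next bound is needed only for Corollary 3. Up to the constant it is [1, Theorem 9]. Part C of the appendix proves it by combining Maurey's sampling argument [21] with the Hölder continuity exploited in [1].

**Theorem 7.** *If $h^*\in\overline{\mathcal H}_b$, then $\mathcal E(h_k^*)-\mathcal E(h^*)\le ck^{-(2\wedge p)/2}$.*

## VI. CONCLUSIONS

The oracle inequality of Lei, Ding and Zhang follows from a count of cells, a convexity computation and an exponential moment over a finite array. The proof needs no Rademacher averages, variance bounds or concentration theorems. It also shows that a penalty proportional to $kd^2n^{-1}\log n$ suffices for every $\ell_p$ loss with $p>1$ and every leading constant above one.

## APPENDIX

### A. Proofs on covering number bounds

**Lemma 8.** *If $l_1,\dots,l_m$ are affine functions on $\mathbb R^D$, then $(\mathrm{sgn}\,l_1,\dots,\mathrm{sgn}\,l_m)$ takes at most $(2m+1)^D$ values.*

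*Proof.* The cases $m=0$ and $D=0$ are trivial, and we use induction on $m$. The signs of $l_1,\dots,l_{m-1}$ divide $\mathbb R^D$ into at most $(2m-1)^D$ convex cells. A constant $l_m$ splits none of them. Otherwise $l_m$ splits only cells that meet the hyperplane $\{l_m=0\}$, each into at most three parts. By the induction hypothesis on that hyperplane, there are at most $(2m-1)^{D-1}$ such cells. The total is at most $(2m-1)^D+2(2m-1)^{D-1}\le(2m+1)^D$. □

*Proof of Theorem 4.* Let $\nu(t)$ be the variation of $K$ on $[0,t]$. It is nondecreasing with values in $[0,V]$, and $|K(s)-K(t)|\le|\nu(s)-\nu(t)|$. The level sets of $\lfloor n\nu\rfloor$ therefore divide $[0,\infty)$ into at most $nV+1$ intervals, possibly single points, on each of which $K$ oscillates by at most $1/n$.

Let $T$ be the set of their left endpoints. If $s<t$ lie in different intervals, the left endpoint $\tau$ of the interval of $t$ lies in $[s,t]$, so $\mathrm{sgn}(s-\tau)\ne\mathrm{sgn}(t-\tau)$. Consequently, two quadratics $q,q'$ as in Eq. (3) with the same pattern
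$$\big(\mathrm{sgn}(q(x)-\tau)\big)_{x\in S,\ \tau\in T}$$
satisfy $|K(q(x))-K(q'(x))|\le1/n$ on $S$.

A polynomial $q$ of degree at most two has $\binom{d+2}2\le3d^2$ coefficients, and each $q(x)-\tau$ is an affine function of them. By Lemma 8, there are at most $(2n^2(nV+1)+1)^{3d^2}$ patterns.

Fix a representation (3) of each network. Group the networks by the patterns of $q_1,\dots,q_k$ and the integers $\lfloor n^2w_0\rfloor,\dots,\lfloor n^2w_k\rfloor$. Two networks in the same group differ on $S$ by at most
$$\sum_{i=0}^k|w_i-w_i'|+\frac1n\sum_{i=1}^k|w_i|\le\frac{k+1}{n^2}+\frac bn\le\frac{b+2}n.$$
Let $\mathcal G_k$ contain one network from each group. Since $n\ge2$,
$$\log|\mathcal G_k|\le3kd^2\log\big(2n^2(nV+1)+1\big)+(k+1)\log(2bn^2+2)\le ckd^2\log n.\qquad\square$$

### B. Proofs on estimation error bounds

*Proof of Theorem 5.* Put $\Psi(v):=1-e^{-\lambda v}-\lambda v/\beta$. We must show that $P\Psi(f_h)\ge0$.

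For $a\ge0$, the function $t\mapsto\Psi(|t|^p-a)$ is continuously differentiable on $[-2b,2b]$. At $t\ne0$, with $v=|t|^p-a\le M$, its second derivative is
$$\lambda e^{-\lambda v}p(p-1)|t|^{p-2}\left[1-\frac{e^{\lambda v}}\beta-\frac{\lambda p|t|^p}{p-1}\right].$$
This is non-negative by Eq. (6), so the function is convex.

Let $g_s:=h^*+s(h-h^*)$ for $s\in[0,1]$. At each $(x,y)$, the map $s\mapsto\Psi(f_{g_s})$ is thus convex and vanishes at $s=0$, which gives $\Psi(f_{g_s})\le s\Psi(f_h)$. Moreover, $|f_{g_s}|\le cs$ by Eq. (1), and Taylor's formula gives $\Psi(v)\ge\lambda(1-1/\beta)v-cv^2$ for $|v|\le M$. Since $Pf_{g_s}\ge0$,
$$sP\Psi(f_h)\ge P\Psi(f_{g_s})\ge\lambda(1-1/\beta)Pf_{g_s}-cs^2\ge-cs^2.$$
Divide by $s$ and let $s\downarrow0$. □

### C. Proofs on approximation error bounds

*Proof of Theorem 7.* Let $\theta=2\wedge p$ and $\varphi(t)=|t|^p$. On $[-2b,2b]$, the derivative $\varphi'$ is Hölder continuous with exponent $\theta-1$. This follows from the boundedness of $\varphi''$ if $p\ge2$, and from the subadditivity of $t^{p-1}$ on $[0,\infty)$ if $p<2$. Hence
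$$\varphi(t')\le\varphi(t)+\varphi'(t)(t'-t)+c|t'-t|^\theta,\qquad t,t'\in[-2b,2b].$$

Let $h$ be a convex combination of nodes $wK(q(\cdot))$ with $|w|\le b$. Draw $k$ of these nodes independently according to the coefficients of the combination, and let $\tilde h\in\mathcal H_k$ be their average. At each $x$, the difference $\tilde h(x)-h(x)$ has mean zero and variance at most $b^2/k$. Taking $t=h(x)-y$ and $t'=\tilde h(x)-y$ and integrating, we obtain
$$\mathcal E(h_k^*)\le\mathbb E\mathcal E(\tilde h)\le\mathcal E(h)+c(b^2/k)^{\theta/2}.$$
Finally, let $h\to h^*$ in $L_\theta(P_X)$. Then $\mathcal E(h)\to\mathcal E(h^*)$ by Eq. (1). □

### D. Proofs on generalization error bounds

*Proof of Theorem 1.* Take $c_0$ from Theorem 6 and fix $k$. The assumption on the penalty and the definition (2) give
$$P_nf_{h_n}+c_0\rho_{\hat k}\le P_nf_{h_n}+\mathrm{pen}(\hat k)\le P_nf_{h_k^*}+\mathrm{pen}(k).$$
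The right side has expectation $\mathcal E(h_k^*)-\mathcal E(h^*)+\mathrm{pen}(k)$. Apply Theorem 6 with $\hat h=h_n$ and take the infimum over $k$. □

*Proof of Corollary 2.* Since $1/2<\gamma\le1$, we have $\rho_k\le r_k^\gamma$. Also $\log k\le\sqrt k\le k^\gamma$ and $(d^2\log n)^\gamma\ge2/3$, so $2n^{-\gamma}\log k\le3r_k^\gamma$. The penalty (5) therefore satisfies
$$c_0\rho_k\le\mathrm{pen}(k)\le4\kappa r_k^\gamma/\beta_p,$$
and Theorem 1 with $\beta=\beta_p$ gives the claim. The minimum is attained because $r_k\to\infty$. □

*Proof of Corollary 3.* Let $\epsilon=d^2n^{-1}\log n$ and $\theta=2\wedge p$. If $\epsilon\ge1$, the claim follows from Eq. (1). Otherwise, Theorems 1 and 7 bound the expected excess risk by $c(k^{-\theta/2}+k\epsilon)$ for every $k$. The choice $k=\lceil\epsilon^{-2/(\theta+2)}\rceil$ gives $c\,\epsilon^{\theta/(\theta+2)}$, and $\frac{\theta}{\theta+2}=\frac p{p+2}\wedge\frac12$. □
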